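# A Limit on Parallel Nonconvex Optimization: Coordinatewise Stationarity for Sparse Sigmoid-Loss SVMs Is P-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel majorization-minimization updates all coordinates of a linear model at once, in the hope that a huge problem will need only a few rounds. We ask whether any parallel method can achieve this for a nonconvex loss. We study ridge-penalized problems with $p$ features in which the number of features per example, the number of examples per feature, the data entries and the penalty weight $\lambda\ge1$ are at most polylogarithmic in $p$. The task is to bring every partial derivative into $[-1,1]$. For the logistic loss, polylogarithmically many rounds suffice. We prove that for the sigmoid loss the task is P-hard. Thus, unless P = NC, polynomially many processors cannot always complete it in polylogarithmic time, although one processor needs only nearly linear time. This holds even when all solutions lie close to a global minimizer. The proof builds a probabilistically checkable proof into the objective so that the gradient corrects its errors. Whether the polylogarithmic bounds can be replaced by constants remains open.

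## 1 Introduction

This paper concerns the minimization over $\theta\in\mathbb R^p$ of

$$\mathcal C(\theta)=\sum_{m=1}^M f(\theta^Tx_m)+\frac\lambda2\|\theta\|_2^2,\tag{1}$$

where the labels have been absorbed into the examples $x_m$. Unless stated otherwise, the loss is

$$f(z)=1-\tanh z.\tag{2}$$

This is the sigmoid-loss support vector machine (SVM), the first test problem of Kaganovsky et al. (2016), with a ridge penalty.

Those authors develop a parallel form of *majorization-minimization* (**MM**). Building on De Pierro (1995) and Erdogan and Fessler (1999), they convexify each loss on a restricted domain and split the resulting bound by Jensen's inequality. All blocks can then move together without increasing the objective. Each round is highly parallel, but the analysis is asymptotic. For very large problems, the remaining question is how the *number of rounds* must grow with the size of the problem.

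On sparse data, a few rounds make most partial derivatives small. This can leave some blocks far from stationary, and moving them can disturb others. We therefore use the common stopping rule that *every* partial derivative be small. In the convex case this costs only a logarithmic factor. We show that in the nonconvex case it makes the problem as sequential as any polynomial-time computation.

Earlier hardness results do not cover this regime. The CLS-completeness theorem of Fearnley et al. (2024) concerns exponentially small tolerances. Lower bounds on rounds of queries (Zhou et al., 2025; Brânzei et al., 2026; Liu, 2026) hide the objective from the algorithm. The closest result is that of Schäffer and Yannakakis (1991), who prove P-completeness of unweighted local search problems, without a polylogarithmic bound on the degrees.

Recent evidence in fact pointed toward a fast algorithm. Balliu et al. (2025) solve all discrete local potential problems on bounded-degree graphs in pol ylogarithmically many communication rounds, given unlimited computation between rounds. Their result also indicates why a gate-by-gate simulation of a deep circuit cannot prove hardness (Sec. 2.3).

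Our contributions are the following.

- We prove that finding a point with $\|\nabla\mathcal C\|_\infty\le1$ is **P-hard** for the sigmoid loss when the sparsity, the entries and $\lambda$ are polylogarithmic (Theorem 3.5). Unless P = NC, no choice of surrogates, domains or blocks gives polylogarithmic parallel time with polynomial work, and neither does any other algorithm.
- The hard instances have *no spurious solutions*. All their approximate stationary points, global minimizers included, are within $1/10$ of one vector in every coordinate.
- The main tool is a *lock*, an energy whose low sublevel set contains a single basin, centered on an encoding of a computation. Locks amplify weak signals without creating spurious local minima or saddle points.
- The hardness persists if $p^{1-\alpha}$ coordinates may be left nonstationary, for any fixed $\alpha\in(0,1)$. It also holds for Hopfield networks with polylogarithmic degrees and weights (Sec. 5).

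Several ingredients are borrowed. Geometrically decreasing gate weights are due to Krentel (1990), and replacing a variable by a graph of copies to Papadimitriou and Yannakakis (1991). The algebraic encoding follows Babai et al. (1991) and Ben-Sasson and Sudan (2008), with unique proofs as in Goldreich and Sudan (2006). Rubinstein (2016) earlier used such encodings inside an equilibrium problem.

## 2 Parallel Majorization Minimization on Sparse Data

### 2.1 Overview of the Setting

**Definition** Let $s$ be a positive integer. An instance of (1) is **$s$-sparse** if

- every example has between $1$ and $s$ nonzero entries;
- every feature is nonzero in at most $s$ examples;
- all entries are multiples of $1/s$ in $[-s,s]$;
- $\lambda$ is an integer in $[1,s]$.

A point $\theta$ is **coordinatewise stationary** if $\|\nabla\mathcal C(\theta)\|_\infty\le1$.

The losses contribute at most $s^2$ to a partial derivative. For polylogarithmic $s$, the tolerance $1$ thus asks only for inverse-polylogarithmic relative accuracy.

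NC is the class of problems solvable in polylogarithmic time on polynomially many processors. We call a search problem *P-hard* if every problem in P reduces to it in NC, with the answer recoverable in NC from any solution. An NC algorithm for such a problem implies P = NC.

### 2.2 What Parallel Updates Achieve

Suppose that $|f''|\le1$, as in (2). Jensen's inequality gives $(x_m^Th)^2\le\|x_m\|_1\sum_j|x_{mj}|h_j^2$. Hence, with $L=2s^4$, the separable function

$$\mathcal S(\theta;\hat\theta)=\mathcal C(\hat\theta)+\nabla\mathcal C(\hat\theta)^T(\theta-\hat\theta)+\tfrac L2\|\theta-\hat\theta\|_2^2\tag{3}$$

majorizes $\mathcal C$. A *round* minimizes (3) over all coordinates in parallel. The following bounds are standard.

**Proposition 2.1** *Consider an $s$-sparse instance and start at $\theta=0$.*

*(a) For the logistic loss, $\lceil2s^4\ln(4s^5p)\rceil$ rounds give a coordinatewise stationary point.*

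*(b) For the sigmoid loss, one of the first $T$ iterates has at most $4s^5p/T$ partial derivatives outside $[-1,1]$.*

*(c) For the sigmoid loss, at most $4s^5p$ single-coordinate updates give a coordinatewise stationary point.*

*(Proof in Supplement A.)*

The question is whether some algorithm can match (a) for the sigmoid loss.

### 2.3 Why a Direct Simulation Fails

Call two features adjacent if they share an example. The natural reduction lays a deep circuit along the resulting graph and reads the output at the far end. The next lemma shows that this cannot work. It is an analogue of the locality found by Balliu et al. (2025), and its proof uses slowly varying weights, as in Conley and Tamuz (2021).

**Lemma 2.2** *For each feature $j$ of an $s$-sparse instance, there is a coordinatewise stationary point whose $j$th coordinate is determined by $s$, $p$, $\lambda$ and the data within distance $O(s^2\log(2sp))$ of $j$. (Proof in Supplement A.)*

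The data near the output must therefore already determine the result of the whole computation. In our construction they do, but the apparent way to find that result is to follow a long chain of hints.

## 3 Hardness Analysis

We reduce from the following P-complete problem (Greenlaw et al., 1995). A circuit has gates $1,\dots,n$. Gate $1$ has value $v_1=0$, and each gate $g>1$ has value $v_g=1-v_{a(g)}v_{b(g)}$, where $a(g),b(g)<g$. The task is to compute $v_n$. We may assume that $n$ is large.

Call a quantity **moderate** if its absolute value is at most $(\log n)^{O(1)}$. A **simple term** has the form $g(\ell_1(y),\ell_2(y),\ell_3(y))$, where:

- each $\ell_i$ is a linear form with moderately many nonzero coefficients, all of them moderate integers;
- $g$ is twice continuously differentiable;
- on sets of moderate radius, $g$ and its first two derivatives are moderate, and can be computed to inverse-moderate accuracy in moderate time.

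**Definition** A **weighted objective** is a sum $\Phi=\sum_ew_e\phi_e$ of polynomially many simple terms, with variables $y_i\in[0,1]$. The weights are positive rationals whose numerators and common denominator are polynomially bounded. Let $W_i$ be the total weight of the terms containing $y_i$. A point $y$ is **$\epsilon$-stable** if, for every $i$,

$$\partial_i\Phi(y)>\epsilon W_i\ \Rightarrow\ y_i\le\epsilon,\qquad\partial_i\Phi(y)<-\epsilon W_i\ \Rightarrow\ y_i\ge1-\epsilon.\tag{4}$$

For a bit $b$, we call $(1-2b)\partial_i\Phi$ the *push* on $y_i$ toward $b$. At an $\epsilon$-stable point, a push larger than $\epsilon W_i$ forces $|y_i-b|\le\epsilon$.

The first lemma supplies a lock $E_t$ for each initial segment of the computation.

**Lemma 3.1 (Locks)** *There are $N=n^{O(1)}$, a moderate integer $\Lambda$, strings $\xi^1=0,\xi^2,\dots,\xi^n\in\{0,1\}^N$, and weighted objectives $E_1,\dots,E_n$ on $[0,1]^N$, whose terms use at most two linear forms, with the following properties.*

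*(a) $E_t\ge0$ and $E_t(\xi^t)=0$. For every $i$, $|\partial_iE_t|\le\Lambda$ and $W_i\le\Lambda$. The total weight of $E_t$ is at most $\Lambda N$.*

*(b) If $E_t(z)\le N/\Lambda$, then $(1-2\xi^t_i)\,\partial_iE_t(z)\ge1/2$ for every $i$.*

*(c) The values $v_1,\dots,v_t$ appear at known positions of $\xi^t$. A Boolean circuit of fan-in two, polynomial size and depth $O(\log n)$ maps $\xi^t$ to $\xi^{t+1}$.*

*The objectives and the circuits can be constructed in NC. (Construction in Sec. 4, proof in Supplement B.)*

The reduction never computes the strings $\xi^t$ for $t>1$.

We now join the locks into a chain. Form a layered circuit with periods $t=1,\dots,n$. Period $t$ begins with $D=O(\log n)$ *locked* layers, each having $N$ nodes and holding $\xi^t$. If $t<n$, they are followed by $D$ *plain* layers of NAND and COPY nodes that compute $\xi^{t+1}$. Layer $0$ consists of constant zeros, and every other locked layer copies the preceding layer.

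We can arrange that every node has at most two outgoing wires. To do so, unroll the circuits in (c) into formulas, distribute their inputs through binary trees, and pad with COPY nodes.

Give each node a variable $y_i$, and let $y_i^*$ be its true value. Define

$$\varphi_i(y)=\begin{cases}y_a+y_b-3/2&\text{for the NAND of nodes }a,b,\\1/2-y_a&\text{for a COPY of node }a,\\1/2&\text{in layer }0.\end{cases}$$

Each locked layer $j$ also has a *switch* variable $\sigma_j\in[0,1]$. For plain layers and for $j=-1$, set $\sigma_j\equiv1$. Put $w_0=1$. Let $w_{j+1}=16w_j$ if layer $j$ is locked, and $w_{j+1}=w_j/16$ if it is plain. All these weights lie between $1$ and $16^D=n^{O(1)}$.

Writing $y^j$ for the variables of layer $j$ and $t(j)$ for its period, define the weighted objective

$$\Phi=\sum_jw_j\sigma_{j-1}\sum_{i\in\text{layer }j}y_i\varphi_i(y)+\sum_{j\text{ locked}}w_j\sigma_j\Big(400\Lambda E_{t(j)}(y^j)-200N\Big).\tag{5}$$

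**Lemma 3.2** *Let $\epsilon=1/(40000\Lambda^2)$. At every $\epsilon$-stable point of (5), every node satisfies $|y_i-y_i^*|\le\epsilon$ and every switch satisfies $\sigma_j\ge1-\epsilon$. (Proof in Supplement C.)*

**Remark** A plain layer must outweigh its successor, so plain layers alone exhaust a polynomial range of weights in logarithmic depth. Locked layers recover the weight. While its switch is off, a locked layer follows even a light input. Once it holds $\xi^t$, the switch turns on and the layer can drive a heavier one. By Lemma 3.1(b), the switch cannot stay even partly on at a wrong string.

The next step removes the weights and the large degrees. Scale a weighted objective so that its weights are integers. Replace $y_i$ by real variables $\theta_a$, one for each vertex of a hypercube with between $W_i$ and $2W_i$ vertices. Make $w_e$ copies of each term $\phi_e$. Each copy uses one vertex from the cube of each of its variables, and no vertex is used twice. Set

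$$\Psi(\theta)=\sum_{\text{copies }\phi}\phi(\theta)+\frac\Gamma2\sum_{\text{cube edges }\{a,b\}}(\theta_a-\theta_b)^2.\tag{6}$$

Every variable now lies in $O(\log n)$ terms.

**Lemma 3.3** *For $\epsilon\in(0,1)$ with $1/\epsilon$ moderate, there are moderate $\Gamma$ and $1/\eta$, with $\eta\le1/100$, such that the following holds. Let $\beta:\mathbb R\to\mathbb R$ be nondecreasing and vanish on $[0,1]$. Suppose that, for every vertex $a$,*

$$\theta_a\in[-\eta,1+\eta],\qquad|\partial_a\Psi(\theta)+\beta(\theta_a)|\le\eta.\tag{7}$$

*Then $\Phi$ has an $\epsilon$-stable point $y$ with $|\theta_a-y_i|\le\epsilon$ for every vertex $a$ of the $i$th cube, for all $i$. (Proof in Supplement D.)*

The last step expresses (6) through the single loss (2).

**Lemma 3.4** *From $\Psi$ and $\eta$ one can construct in NC an integer $B$ and an $s$-sparse instance of (1)–(2), with $s$ moderate. Its features are the variables of $\Psi$ and some bias features. At every coordinatewise stationary point, the former satisfy (7) for a suitable $\beta$, and the latter are within $1/10$ of $B$. (Proof in Supplement E.)*

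Together, these lemmas give the main theorem.

**Theorem 3.5 (Parallel hardness)** *There is an absolute constant $c$ such that finding a coordinatewise stationary point of an $s$-sparse sigmoid-loss SVM with $s\le(\log p)^c$ is P-hard. This remains true for instances whose coordinatewise stationary points all lie within $\ell_\infty$ distance $1/10$ of one integer vector.*

**Proof** Given a circuit, construct (5), then (6), then the instance of Lemma 3.4. Each step is in NC. Since $n\le p\le n^{O(1)}$ and $s$ is moderate, $s\le(\log p)^c$.

Let $\theta$ be coordinatewise stationary. By Lemmas 3.4 and 3.3, its cube coordinates are within $\epsilon$ of an $\epsilon$-stable point of (5). By Lemma 3.2, they are within $2\epsilon<1/10$ of the bits $y_i^*$, or of $1$ in the case of switches. The other coordinates are within $1/10$ of $B$. The last layer holds $\xi^n$, which contains $v_n$ at a known position. Rounding one coordinate of $\theta$ therefore gives $v_n$. ∎

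## 4 Choosing the Locks

A lock has two parts. The first certifies that $z$ is close to $\xi^t$ on average. The second turns average closeness into a push on every bit. We use one published result.

**Theorem 4.1 (Arora et al., 1998; Friedl and Sudan, 1995)** *There are absolute constants $c_0,\gamma_0>0$ with the following property. Let $q\ge c_0d^3$ and $F:\mathbb F_q^k\to\mathbb F_q$. Suppose that $x\mapsto F(u+xu')$ has degree at most $d$ for all but a fraction $\gamma\le\gamma_0$ of the pairs $(u,u')$. Then $F$ differs from a polynomial of total degree at most $d$ on at most a fraction $2\gamma$ of $\mathbb F_q^k$.*

**The strings.** Put $h=\lceil\log_2n\rceil$, $r=\lceil\log n/\log h\rceil$, $k=3r$ and $d=2hk$. Let $q$ be the least power of two with $q\ge\max(c_0d^3,12d)$. Then $q$ is moderate and $q^k=n^{O(1)}$. Fix $H\subset\mathbb F_q$ of size $h$, and identify the gates with distinct points of $H^r$. Write $u\in\mathbb F_q^k$ as $(u^1,u^2,u^3)$, with blocks of length $r$.

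Let $A_t$ and $B_t$ be the polynomials of degree less than $h$ in each variable that restrict on $H^k$ to the indicators of

$$\{(g,a(g),b(g)):2\le g\le t\}\quad\text{and}\quad\{u:u^1\notin\{2,\dots,t\}\},$$

respectively. For a polynomial $V$ in $r$ variables, of degree less than $h$ in each, define

$$G_V(u)=A_t(u)\big[V(u^1)-1+V(u^2)V(u^3)\big]+B_t(u)V(u^1).$$

Exactly one such $V$ makes $G_V$ vanish on $H^k$. It equals $v_g$ at the gates $g\le t$ and zero elsewhere on $H^r$.

Let $Z(x)=\prod_{a\in H}(x-a)$. For this $V$, successive division by $Z(u_1),\dots,Z(u_k)$ gives

$$G_V(u)=\sum_{i=1}^kZ(u_i)F_i(u),\tag{8}$$

where $F_i$ has degree less than $h$ in $u_1,\dots,u_{i-1}$ and less than $2h$ in the other variables. The final remainder is zero because it vanishes on $H^k$ and has degree less than $h$ in each variable. The degree bounds make (8) unique: $F_1$ must be the quotient of $G_V$ by $Z(u_1)$, and so on.

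Put $F_0(u)=V(u^1)$. It has degree less than $h$ in the first $r$ variables and degree less than $1$ in the rest. The string $\xi^t$ lists the value tables of $F_0,\dots,F_k$, written in an $\mathbb F_2$-basis of $\mathbb F_q$ that contains $1$. Its length is $N=(k+1)q^k\log_2q$.

**The verifying part.** Read an arbitrary bit string as tables $F_0,\dots,F_k$. The test indexed by $(u,u')\in\mathbb F_q^{2k}$ checks that

1. each $F_i$ has degree at most $d$ along $x\mapsto u+xu'$;
2. each $F_i$ obeys its degree bound along each axis-parallel line through $u$;
3. (8) holds at $u$, with $V$ read from $F_0$ at the three cyclic shifts of $(u^1,u^2,u^3)$.

Each test is a conjunction of moderately many conditions on bits. Those from items 1 and 2 are parity equations. Those from item 3 equate a parity with a function of the $2\log_2q$ bits of $V(u^2)$ and $V(u^3)$.

Each condition is therefore determined by one integer linear form $\ell$ with moderate coefficients. For item 3, use those $2\log_2q$ bits as low-order binary digits and add $q^2$ times the sum of the bits in the parity. Choose a twice continuously differentiable $\chi:\mathbb R\to[0,1]$, with derivatives bounded by absolute constants, that equals $0$ at passing values of $\ell$ and $1$ at failing values. Define

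$$U(z)=\frac N{q^{2k}}\sum_{(u,u')}\ \sum_{\text{conditions}}\chi(\ell(z))+\sum_{i=1}^Nz_i(1-z_i).\tag{9}$$

A random test makes moderately many queries, each uniformly distributed over its table. Hence $|\partial_iU|\le\Lambda_1$ on $[0,1]^N$ for a moderate integer $\Lambda_1$.

**The correcting part.** Call one basis coordinate of one table a *plane*. It is a bit string indexed by $\mathbb F_q^k$. A univariate polynomial of degree less than $q-1$ sums to zero over $\mathbb F_q$. So every plane of $\xi^t$ has even parity on every affine line. These are the checks of the lifted parity code (Guo et al., 2013), which we decode by descent, in the spirit of Sipser and Spielman (1996).

For a line $\mathcal L$ in a plane, put

$$J_{\mathcal L}(z)=\frac12\sum_{a\in\mathcal L}\Big[1-(1-2z_a)\cos\Big(\pi\sum_{b\in\mathcal L\setminus\{a\}}z_b\Big)\Big].\tag{10}$$

Let $\nu=(q^k-1)/(q-1)$ be the number of lines through a point. The lock is

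$$E_t(z)=\frac1\nu\sum_{\mathcal L}J_{\mathcal L}(z)+\frac{U(z)}{4\Lambda_1},\tag{11}$$

where the sum runs over all lines in all planes.

## 5 Consequences

Proposition 2.1(b) leaves a fraction $O(s^5/T)$ of the coordinates nonstationary after $T$ rounds. Making this fraction polynomially small is already hard.

**Corollary 5.1** *Fix $\alpha\in(0,1)$. For $s$-sparse sigmoid-loss SVMs with $s\le(\log p)^c$, it is P-hard to find a point with at most $p^{1-\alpha}$ partial derivatives outside $[-1,1]$.*

**Proof** Take $K=p_0^{\lceil2/\alpha\rceil}$ disjoint copies of a hard instance with $p_0$ features. Then $p=Kp_0$ and $p^{1-\alpha}\le K/p_0<K/2$. Most copies are therefore coordinatewise stationary, and a majority vote gives $v_n$. ∎

Suppose that an algorithm with polynomial work could reach every fraction $\delta$ in parallel time $\mathrm{poly}(s,\log p)\,\delta^{-o(1)}$. Then every problem in P would have polynomial work and parallel time $n^{o(1)}$. Barring this, the polynomial dependence on $1/\delta$ of the simplest parallel MM scheme is necessary.

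The theorem also transfers to discrete local search. A *stable state* of a Hopfield network is a bit vector at which no single flip decreases a given quadratic energy.

**Corollary 5.2** *Finding a stable state is P-hard even when the integer coefficients of the energy, and the number of bits with which any bit interacts, are polylogarithmic in the number of bits. (Proof in Supplement F.)*

These are worst-case statements, and we have not optimized the exponent $c$. We do not know whether hardness holds for constant $s$. Our locks do not give this, because their tests read polylogarithmically many bits.

## Supplementary Material

### A Proofs for Section 2

**Proposition 2.1.** For both losses, $\mathcal C\ge0$ and $\mathcal C(0)\le M\le sp$. A round decreases $\mathcal C$ by at least $\|\nabla\mathcal C\|_2^2/(2L)$.

For the logistic loss, $\mathcal C$ is $1$-strongly convex, so each round multiplies the optimality gap by at most $1-1/L$. After $T$ rounds, $\|\nabla\mathcal C\|_2^2\le2Lsp\,e^{-T/L}$. This gives (a).

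Summing the decreases shows that one of the first $T$ iterates has $\|\nabla\mathcal C\|_2^2\le2Lsp/T$. This gives (b).

Updating one coordinate with $|\partial_j\mathcal C|>1$ decreases $\mathcal C$ by at least $1/(2L)$. This gives (c). ∎

**Lemma 2.2.** Connected components can be treated separately, so assume that the feature graph is connected. Put $\rho=(1+1/(3s^2))^{-1}$. Give feature $i$ the weight $\omega_i=\rho^{\operatorname{dist}(i,j)}$, and give each example the largest weight among its features. Let $\mathcal C_\omega$ be (1) with each loss and each penalty term multiplied by its weight. Since $|f'|,|f''|\le1$,

$$|\partial_i\mathcal C_\omega/\omega_i-\partial_i\mathcal C|\le1/3,\qquad\partial_i^2\mathcal C_\omega\le2L\omega_i.$$

Thus, if $|\partial_i\mathcal C|>1$, moving $\theta_i$ can decrease $\mathcal C_\omega$ by at least $\omega_i/(9L)$.

Keep only the terms of $\mathcal C_\omega$ whose features are all within distance $R$ of $j$. Let $\theta^0$ be the lexicographically least minimizer of their sum, extended by zeros. The omitted terms are nonnegative and total at most $2M\rho^R$ at $\theta^0$. For a suitable $R=O(s^2\log(2sp))$, we therefore have $\mathcal C_\omega(\theta^0)-\min\mathcal C_\omega<1/(9L)$.

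Starting from $\theta^0$, repeatedly move a coordinate with $|\partial_i\mathcal C|>1$. The process ends, at a coordinatewise stationary point. It never moves $\theta_j$, because $\omega_j=1$. ∎

### B Proof of Lemma 3.1

Fix $t$ and write $\xi=\xi^t$.

*Step 1: bit strings.* Suppose that a bit string $\bar z$ fails a fraction $\gamma$ of the tests. Let $Q$ be the number of table queries in a test, and put $\gamma_1=\min\{\gamma_0,1/(4+8Q)\}$. We claim that

$$\|\bar z-\xi\|_1\le N\gamma/\gamma_1.\tag{12}$$

This is trivial if $\gamma>\gamma_1$. Otherwise, Theorem 4.1 gives polynomials $\hat F_0,\dots,\hat F_k$ of total degree at most $d$, each differing from its table on a fraction at most $2\gamma$. Every query is uniform, so these polynomials fail a fraction at most $(1+2Q)\gamma\le1/4$ of the tests.

Suppose that $\hat F_i$ violated its degree bound in $u_j$. Its leading coefficient in $u_j$ would be a nonzero polynomial of degree at most $d$ in the other variables. By the Schwartz–Zippel lemma, item 2 would fail with probability at least $1-d/q>1/4$. So all the degree bounds hold.

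The difference of the two sides of (8) has degree at most $3d\le q/4$ and vanishes on at least three quarters of $\mathbb F_q^k$. It is therefore the zero polynomial. Hence $G_V$ vanishes on $H^k$, and the two uniqueness statements in Sec. 4 show that the $\hat F_i$ are the tables of $\xi$. Thus $\|\bar z-\xi\|_1\le2\gamma N$, which proves (12).

*Step 2: fractional points.* Round $z\in[0,1]^N$ to a nearest bit string $\bar z$. The last sum in (9) gives $\|z-\bar z\|_1\le2U(z)$. Hence $N\gamma\le U(\bar z)\le(1+2\Lambda_1)U(z)$. By (12),

$$\|z-\xi\|_1\le\Lambda_2U(z),\qquad\Lambda_2=2+(1+2\Lambda_1)/\gamma_1.\tag{13}$$

*Step 3: the correcting push.* Fix a bit $i$ and a line $\mathcal L$ through it, and put $\tau=|z_i-\xi_i|$. If $z$ agrees with $\xi$ on the rest of $\mathcal L$, the even parity of $\xi$ gives

$$J_{\mathcal L}(z)=\tau+\tfrac{q-1}2(1-\cos\pi\tau).$$

The derivative in $\tau$ is at least $1$ throughout $[0,1]$. All second partial derivatives of $J_{\mathcal L}$ are at most $5q$ in absolute value on the cube. So, for arbitrary $z$,

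$$(1-2\xi_i)\,\partial_iJ_{\mathcal L}(z)\ge1-5q\sum_{b\in\mathcal L\setminus\{i\}}|z_b-\xi_b|.$$

Every other bit of the plane lies on exactly one line through $i$. Summing over these $\nu$ lines and using $|\partial_iU|\le\Lambda_1$, we get

$$(1-2\xi_i)\,\partial_iE_t(z)\ge1-\frac{5q}\nu\|z-\xi\|_1-\frac14.\tag{14}$$

The ratio $N/\nu\le(k+1)q\log_2q$ is moderate, so we may choose a moderate $\Lambda\ge80q\Lambda_1\Lambda_2N/\nu$. Both parts of (11) are nonnegative. If $E_t(z)\le N/\Lambda$, then $U(z)\le4\Lambda_1N/\Lambda$. By (13), the right side of (14) is then at least $1/2$. This proves (b).

*Step 4: the remaining properties.* Every term of $E_t$ vanishes at $\xi$. The correcting terms that contain a given bit have total weight $q$. The verifying terms that contain it have moderate total weight, because the queries are uniform. Likewise $|\partial_iE_t|$ and the total weight divided by $N$ are moderate. Enlarging $\Lambda$ gives (a) and preserves (b).

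For $t=1$, both $V$ and $A_1$ vanish, so $\xi^1=0$. The table $F_0$ contains $v_1,\dots,v_t$, and one NAND gives $v_{t+1}$. For the next string, $V$ is linear in $v_1,\dots,v_{t+1}$, the polynomial $G_V$ is quadratic in them, and the quotients $F_i$ are linear in $G_V$. Every bit of $\xi^{t+1}$ is therefore a polynomial of degree at most two over $\mathbb F_2$ in these values. A balanced tree evaluates it in depth $O(\log n)$. This proves (c).

Interpolation and each of the $k$ divisions are explicit linear maps on spaces of polynomial dimension, over a field of moderate size. So $A_t$, $B_t$, the tests and the coefficients of these quadratic polynomials can all be computed in NC. ∎

### C Proof of Lemma 3.2

A node in layer $j$ has $W_i\le(400\Lambda^2+33)w_j$. The layer after a locked layer has at most $2N$ nodes, so the corresponding total for a switch is at most $(400\Lambda^2+232)Nw_j$. The thresholds in (4) are thus at most $0.02w_j$ for nodes and $0.02Nw_j$ for switches.

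We use induction on $j$. Assume that the nodes of layer $j-1$ are within $\epsilon$ of their true values and that $\sigma_{j-1}\ge1-\epsilon$. Then the term $w_j\sigma_{j-1}y_i\varphi_i$ pushes node $i$ of layer $j$ toward $y_i^*$ by at least

$$w_j(1-\epsilon)(1/2-2\epsilon)\ge0.4w_j.\tag{15}$$

This also holds for $j=0$.

If layer $j$ is plain, the only other contribution comes from at most two outgoing wires. Its size is at most $w_j/8$. The net push exceeds $0.02w_j$, as required.

If layer $j$ is locked, with lock $E$, the remaining push on node $i$ is

$$w_j\sigma_j\Big(400\Lambda(1-2y_i^*)\,\partial_iE(y^j)+e_i\Big),\qquad|e_i|\le32.\tag{16}$$

Since $|y_i\varphi_i|\le3/2$ for all nodes, the switch satisfies

$$\partial_{\sigma_j}\Phi=w_j\big(400\Lambda E(y^j)-200N+e\big),\qquad|e|\le48N.\tag{17}$$

There are two cases.

- If $\sigma_j\le\epsilon$, then (16) has size at most $\epsilon(400\Lambda^2+32)w_j\le0.02w_j$.
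- If $\sigma_j>\epsilon$, stability gives $\partial_{\sigma_j}\Phi\le0.02Nw_j$. By (17), $E(y^j)\le N/\Lambda$. Lemma 3.1(b) then makes (16) nonnegative.

In both cases, (15) leaves a net push of at least $0.38w_j$ on every node. All nodes of the layer are therefore within $\epsilon$ of their true values.

Lemma 3.1(a) now gives $400\Lambda E(y^j)\le400\Lambda^2N\epsilon=0.01N$. By (17), $\partial_{\sigma_j}\Phi\le-151Nw_j$. Hence $\sigma_j\ge1-\epsilon$, which completes the induction. ∎

### D Proof of Lemma 3.3

Choose a moderate $K\ge5$ that bounds the dimensions of the cubes, the number of variables in a term, and the first and second partial derivatives of each term when its variables lie in $[-2,2]$. Put $\eta=\epsilon/(4K^2)$ and $\Gamma=K(K+1)/\eta$.

Each vertex lies in at most one copy of a term, so (7) implies

$$\Big|\Gamma\sum_{b\sim a}(\theta_a-\theta_b)+\beta(\theta_a)\Big|\le K+1.\tag{18}$$

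Fix a cube and one of its directions, and let $a'$ denote the neighbor of $a$ in that direction. Choose $a$ to maximize $\Delta(a)=\theta_a-\theta_{a'}$. Then $\Delta(a)\ge0$, so $\beta(\theta_a)\ge\beta(\theta_{a'})$. Moreover,

$$\sum_{b\sim a}\big(\Delta(a)-\Delta(b)\big)\ge\Delta(a)-\Delta(a')=2\Delta(a).$$

Subtracting the expressions in (18) at $a$ and $a'$ gives $\Delta(a)\le(K+1)/\Gamma$. Hence the values on any one cube differ by at most $\eta$.

Let $y_i$ be the projection onto $[0,1]$ of one value on the $i$th cube. All values on that cube are within $2\eta$ of $y_i$. Now sum the second condition of (7) over the cube. The edge terms cancel. Each of the $W_i$ term copies contributes its derivative at $y$, up to an error $2K^2\eta$. Thus

$$\Big|\partial_i\Phi(y)+\sum_a\beta(\theta_a)\Big|\le(2+2K^2)\eta W_i\le\epsilon W_i.$$

If $\partial_i\Phi(y)>\epsilon W_i$, some $\beta(\theta_a)$ is negative. Then $\theta_a<0$, and so $y_i\le2\eta\le\epsilon$. The other implication in (4) is symmetric. ∎

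### E Proof of Lemma 3.4

A *sigmoid sum* is a sum of moderately many functions $c\tanh(x^T\theta+b)$ with moderate parameters. All slopes, meshes and denominators below are taken to be powers of two.

*Step 1: one variable.* Suppose that $|g'|\le C_1$ and that $g'$ is $C_2$-Lipschitz, where $C_1$, $C_2$, $R$ and $1/\delta$ are moderate. We claim that some sigmoid sum $\tilde g$ satisfies

$$|\tilde g'-g'|\le\delta\ \text{ on }[-R,R],\qquad|\tilde g'|\le C_1+\delta\ \text{ on }\mathbb R.\tag{19}$$

The kernel $\frac A2\operatorname{sech}^2(Az)$ is a probability density with first absolute moment at most $1/A$. Consequently,

$$\int_{-R-1}^{R+1}g'(b)\,\tfrac A2\operatorname{sech}^2(A(z-b))\,db$$

is bounded by $C_1$ everywhere and is within $(C_1+C_2)/A$ of $g'(z)$ on $[-R,R]$. Take a moderate $A\ge2(C_1+C_2)/\delta$. The integrand has a moderate Lipschitz constant in $b$, uniformly in $z$. A Riemann sum with moderately many terms is therefore within $\delta/2$ of the integral for all $z$. This Riemann sum is the derivative of a sigmoid sum, which proves (19).

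*Step 2: simple terms.* Given $g(\ell_1,\ell_2,\ell_3)$, multiply $g$ by a smooth cutoff that equals one on the range of the forms when the variables lie in $[-2,2]$. Extend the result with period $2\pi R$ in each argument, for a large moderate $R$.

Fejér means commute with differentiation, and the first derivatives of the extension have moderate Lipschitz constants. A Fejér mean of moderate order therefore approximates these derivatives to any prescribed inverse-moderate accuracy. It is a sum of moderately many sinusoids of linear forms, with moderate coefficients, and Step 1 applies to each sinusoid.

Doing this for every term of (6) gives a function $\tilde\Psi$ with $\|\nabla\tilde\Psi-\nabla\Psi\|_\infty\le\eta/4$ whenever $\|\theta\|_\infty\le2$. Each variable occurs in moderately many sigmoids. So $\|\nabla\tilde\Psi\|_\infty\le G$ everywhere, for a moderate $G$.

*Step 3: the box.* Let $\Pi$ be the projection onto $[0,1]$. Put $\mu=\lceil(G+1)/\eta\rceil$ and $\beta(z)=\mu(z-\Pi z)$. Apply (19) with $g'=\mu\Pi$, $R=2$ and $\delta=\eta/4$, and set

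$$\mathcal C_0(\theta)=\tilde\Psi(\theta)+\sum_a\Big(\frac\mu2\theta_a^2-\tilde g(\theta_a)\Big).$$

Suppose that $\|\nabla\mathcal C_0(\theta)\|_\infty\le\eta/2$. The global bounds give $\mu|\theta_a|\le\mu+G+1$, so $\|\theta\|_\infty\le2$ and both approximations apply. It follows that $|\partial_a\Psi+\beta(\theta_a)|\le\eta$. Also $|\beta(\theta_a)|\le G+1$, which gives $\theta_a\in[-\eta,1+\eta]$. So (7) holds.

*Step 4: unit coefficients.* Round the coefficient of every sigmoid to a multiple of $1/Y$. For a large moderate integer $Y\ge8/\eta$, this changes each partial derivative by at most $\eta/4$. Multiply the result by $Y$.

Since $\mp\tanh z=f(\pm z)-1$, we obtain, up to a constant, a function $\mathcal C_1$ that is a sum of losses $f(x^T\theta+b)$, with repetitions, plus a ridge penalty with $\lambda=Y\mu\ge100$. If $\|\nabla\mathcal C_1\|_\infty\le2$, then $\|\nabla\mathcal C_0\|_\infty\le\eta/2$.

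*Step 5: offsets.* Let $B\ge100$ be a moderate power of two that exceeds all $|b|$. Give each loss its own new feature $\zeta$, and replace the loss by $f(x^T\theta+b\zeta/B)$. Add the penalty $\lambda\zeta^2/2$ and $\lambda B^3$ copies of $f(\zeta/B^2)$. The result $\mathcal C$ has the form (1).

The condition $|\partial_\zeta\mathcal C|\le1$ implies $|\zeta-B\operatorname{sech}^2(\zeta/B^2)|\le2/\lambda$. Hence $|\zeta|\le B+1$. Using $1-\operatorname{sech}^2z\le z^2$, we get

$$|\zeta-B|\le2/\lambda+(B+1)^2/B^3\le1/10.$$

Each offset is thus reproduced to within $|b|/(10B)$. The entries and offsets of $\mathcal C_1$, and the number of its losses that contain a given variable, are moderate and independent of $B$. For a large enough moderate $B$, the partial derivatives in the original variables therefore change by at most $1$. So $\|\nabla\mathcal C\|_\infty\le1$ implies $\|\nabla\mathcal C_1\|_\infty\le2$, and (7) follows.

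The sparsity, the entries, their common denominator and $\lambda$ are all moderate. After zero examples are discarded, the instance is $s$-sparse for a moderate power of two $s$. Each term is processed separately in moderate time, so the construction is in NC. ∎

### F Proof of Corollary 5.2

Take an instance from Theorem 3.5, and put $R=s^2+1$ and $\delta=1/(8L)$. Represent each $\theta_j$ as $-R$ plus $\delta$ times a sum of $2R/\delta$ bits. Then $z_m=\theta^Tx_m$ lies in $[-s^2R,s^2R]$.

Let $g(z)=z^2/2-f(z)$, so that $0.2\le g''\le2$. Put $b_i=-s^2R+i\delta$, and let $c_i$ be a multiple of $\delta^2$ within $\delta^2$ of $g'(b_i)$. The $c_i$ are strictly increasing. Introduce further bits $u_{mi}$ for $0\le i\le2s^2R/\delta$, and consider the quadratic energy

$$\sum_m\Big[\frac{z_m^2}2-c_0z_m-\sum_i(c_{i+1}-c_i)\,u_{mi}(z_m-b_i)\Big]+\frac\lambda2\|\theta\|_2^2.$$

After multiplication by a moderate integer, its coefficients are moderate integers. Each bit interacts with moderately many others.

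At a stable state, $u_{mi}=1$ if $z_m>b_i$, and $u_{mi}=0$ if $z_m<b_i$. The derivative of the $m$th bracket in $z_m$ is then within $3\delta$ of $f'(z_m)$. So the derivative of the energy in $\theta_j$ is within $3\delta s^2\le1/2$ of $\partial_j\mathcal C$. Its second derivative in $\theta_j$ is at most $L$.

Suppose that $\partial_j\mathcal C>1$. Then $\lambda\theta_j>1-s^2$, so $\theta_j>-R$ and some flip decreases $\theta_j$ by $\delta$. This flip changes the energy by at most $-\delta/2+L\delta^2/2<0$, contradicting stability. The case $\partial_j\mathcal C<-1$ is symmetric. Every stable state therefore gives a coordinatewise stationary point, and Theorem 3.5 applies. ∎
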